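\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lam}{\Lambda}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{Stretched Exponential Error Rates for\\ Critical Hawkes Process Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hawkes models fitted to data often have a power law kernel and a branching ratio near one. We determine how fast the Bayes error for classifying such processes decays with the observation time $T$. The classes are known, scalar, stationary linear Hawkes processes whose kernels are bounded, nonincreasing and asymptotic to a multiple of $t^{-1-\alpha}$, with $0<\alpha<1/2$. For critical classes with distinct kernels and a common $\alpha$, we prove that the error rate is $\exp\{-(\gamma^*+o(1))T^\beta\}$, where $\beta=(1-2\alpha)/(1-\alpha)$. The constant $\gamma^*$ is given in terms of a fractional Riccati equation and the pairwise affinities of single clusters. The result extends to unequal tail indices, and to subcritical classes whose branching ratios are within $O(T^{\beta-1})$ of one. For two critical classes that differ only in their mean rates, the logarithm of the error rate has order $T^{1-2\alpha}$.
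\end{abstract}

\section{Introduction}

Hawkes processes are standard models for clustered events, such as earthquakes \cite{Ogata} and price changes \cite{HBB}. The fitted kernels often follow a power law. For futures prices, Hardiman, Bercot and Bouchaud \cite{HBB} report a tail index below $1/2$ and a branching ratio of one, although this finding is debated \cite{FS}. Br\'emaud and Massouli\'e \cite{BM} showed that such a \emph{critical} process can be stationary with a finite mean rate; see also \cite{Kirchner}.

How long must such a process be observed before it can be classified reliably? Rong and Solo \cite{RS1} bounded the multi-class error rate for point processes by pairwise Bhattacharyya and Kullback--Leibler (KL) affinities. For light-tailed renewal processes they obtained two exponential bounds with different rates, and they left heavy tails and Hawkes processes open. They later found the Bhattacharyya asymptotics for heavy-tailed renewal processes \cite{RS2}. Other classification results concern Poisson processes \cite{Pawlak} or the consistency of trained Hawkes classifiers \cite{Denis}.

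Large deviation principles at speed $T$ are available for stable Hawkes processes \cite{BT,ZhuL}, but speed $T$ turns out to be the wrong scale at criticality. Recent work on long memory and near critical models \cite{HM1,HM2} gives divergence bounds and estimation rates. We know of no previous asymptotics for the classification error of critical Hawkes processes.

In this paper we find these asymptotics for monotone power law kernels with tail index $\alpha<1/2$. When the kernels are distinct, our upper and lower bounds agree in the leading constant of $\ln P_e(T)$. A typical record carries evidence proportional to $T$, yet for a common tail index
\[
-\ln P_e(T)\sim\gamma^*T^{\beta},\qquad \beta=\frac{1-2\alpha}{1-\alpha}.
\]

The cause lies before the observation starts. A critical process has no background rate, so the window is fed entirely by its unobserved past. Roughly, suppressing the large clusters in a stretch of the past of length $\Lam$ costs $\Lam^{1-2\alpha}$ in log-probability. The more remote past then sends about $T\Lam^{-\alpha}$ events into the window. These two quantities balance at $\Lam=T^{1/(1-\alpha)}$, which is much longer than the window. What remains is a record of about $T^\beta$ isolated clusters, and the classifier must decide from those.

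Several of our tools are borrowed. We use the cluster representation \cite{HO}, Chernoff's change of measure \cite{Chernoff} and the Hellinger process \cite{JS}. Fractional Riccati equations arise in the scaling limits of nearly unstable Hawkes processes with $\alpha>1/2$ \cite{JR,ER}. The nonlinear equation for a cluster to hit a set is familiar from branching random walks \cite{LS,ZhuQ}, and Sornette \cite{Sornette} uses it to study stationarity of critical Hawkes models. What is needed in addition is its limit under a non-integrable forcing term, and a classifier that attains the resulting rate without seeing either the past or the cluster labels.

Section \ref{prel} sets out the model. Section \ref{past} gives the large deviations of the input from the past. Section \ref{over} treats pairs of classes. Section \ref{main} contains the multi-class theorem and an example, and Section \ref{con} concludes. The proofs are in three appendices.

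\section{Preliminaries}\label{prel}

We write $c,C$ for positive constants that do not depend on $T$ and may change from line to line. Bounds involving $T$ are asserted for large $T$.

\subsection{Critical Hawkes Processes}

A Hawkes process with mean rate $\nu>0$, branching ratio $\rho\le1$ and kernel $h$ has intensity
\begin{equation}\label{int}
\lambda(t)=\nu(1-\rho)+\rho\int_{(-\infty,t)}h(t-u)\,dN_u .
\end{equation}

{\bf Assumption A1.} Power law kernel. $h$ is a bounded nonincreasing probability density on $[0,\infty)$, and $h(t)\sim a\,t^{-1-\alpha}$ for some $a>0$ and $0<\alpha<1/2$.

\medskip
Thus $c\le(1+t)^{1+\alpha}h(t)\le C$. For $\rho<1$ we take the usual stationary process. Under A1 these processes converge weakly, as $\rho\uparrow1$, to a stationary process with mean rate $\nu$ and intensity (\ref{int}) with $\rho=1$ \cite[Theorem 1]{BM}. This limit is the critical process. We set $\beta=(1-2\alpha)/(1-\alpha)$.

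\medskip
{\bf Assumption A2.} Critical or nearly critical. $\rho=\rho(T)\le1$ and $(1-\rho)T^{1-\beta}\to b\in[0,\infty)$.

\medskip
The critical process satisfies A2 with $b=0$. We observe only the event times $T_r$ in $(0,T]$. The past acts through the random nonincreasing \emph{input}
\[
\xi(t)=\nu(1-\rho)+\rho\int_{(-\infty,0]}h(t-u)\,dN_u,\qquad t\ge0 .
\]
Given the past, the record has intensity $\lambda(t)=\xi(t)+\rho\sum_{0<T_r<t}h(t-T_r)$ and Janossy density \cite{DVJ}
\[
L^\xi=e^{-\int_0^T\lambda}\prod_r\lambda(T_r).
\]
Its likelihood is the average $L=\E L^\xi$ over the input.

Equivalently \cite{HO}, \emph{immigrants} arrive as a Poisson process of rate $\xi$ and start independent clusters. In a cluster each event has a Poisson$(\rho)$ number of children, at delays with density $h$. Clusters are finite almost surely. A cluster with root $t_0=0$ and further events $\omega=(t_1<\dots<t_n)$, $n\ge0$, has Janossy density
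\[
q^\rho(\omega)=\rho^ne^{-\rho(n+1)}\prod_{r=1}^n\sum_{i=0}^{r-1}h(t_r-t_i).
\]
We write $q=q^1$ and $|\omega|=n$. Integrals of Janossy densities include the sum over the number of events.

\subsection{Likelihood Classification}

There are $M$ classes with fixed priors $\pi_k>0$. All quantities of class $k$ carry the subscript $k$. The likelihood rule has error rate $P_e(T)=1-\int\max_k\pi_kL_k$.

\begin{definition}
The overlap of classes $k$ and $j$ is $O_{kj}(T)=\int\min(L_k,L_j)$.
\end{definition}

The function $\sum_k\pi_kL_k-\max_k\pi_kL_k$ lies between the largest and the sum of the pairwise minima $\min(\pi_kL_k,\pi_jL_j)$. Hence
\begin{equation}\label{pair}
\min_k\pi_k\cdot\max_{k\ne j}O_{kj}(T)\le P_e(T)\le\sum_{k<j}O_{kj}(T).
\end{equation}

\section{Asymptotics of the Unobserved Input}\label{past}

Here we consider a single class. We measure its input by
\[
X_T=T\xi(T)\le Y_T=\int_0^T\xi(t)\,dt .
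\]
If $X_T$ and $Y_T$ are close, the input is nearly constant over most of the window.

\begin{definition}
For $\theta\ge0$ and $\delta>0$, let $U$ be the bounded solution on $[0,\infty)$ of the fractional Riccati equation
\begin{equation}\label{ric}
U(y)=\frac{\alpha\sin\pi\alpha}{\pi a}\int_0^y(y-x)^{\alpha-1}\Big[\theta ax^{-1-\alpha}1_{x>\delta}-bU(x)-\tfrac12U(x)^2\Big]dx .
\end{equation}
The input exponent is
\begin{equation}\label{psi}
\Psi(\theta)=\nu b\theta+\nu\lim_{\delta\downarrow0}\Big[\frac{\theta a}{\alpha}\delta^{-\alpha}-\frac12\int_0^\infty U(y)^2dy\Big].
\end{equation}
\end{definition}

\begin{theorem}\label{input}
Input Asymptotics. Assume A1 and A2. Then (\ref{ric}) has a unique bounded solution, the limit in (\ref{psi}) is finite, and for $\theta,\theta'\ge0$
\[
-T^{-\beta}\ln\E e^{-\theta X_T-\theta'Y_T}\to\Psi(\theta+\theta').
\]
On $(0,\infty)$, $\Psi$ is smooth and concave with $\Psi'>0$. Also $\Psi(0+)=0$ and $\Psi'(0+)=\infty$. If $b=0$, then
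\begin{equation}\label{kappa}
\Psi(\theta)=\kappa_\alpha\,\nu\,a^{1/(1-\alpha)}\theta^\beta,
\end{equation}
where $\kappa_\alpha\in(0,\infty)$ depends only on $\alpha$.
\end{theorem}

{\it Proof}. See Appendix A.

\medskip
{\it Remark}. The window is empty exactly when no immigrant arrives. So the void probability is
\begin{equation}\label{void}
P[N_T=0]=\E e^{-Y_T}=e^{-(\Psi(1)+o(1))T^\beta}.
\end{equation}

We also need the probability that the input is nearly constant at a prescribed low level.

\begin{lemma}\label{flat}
Flat Inputs. Assume A1 and A2. Let $V=T^{\beta'}$ with $\beta\le\beta'<1$, let $0<\eps<y$, and let
\[
\cE=\{(y-\eps)V\le X_T\le Y_T\le(y+\eps)V\}.
\]
(a) If $\beta'=\beta$ and $y=\Psi'(\theta)$ with $\theta>0$, then $\ln P[\cE]\ge-(\Psi(\theta)-\theta y+\theta\eps+o(1))V$.

\noindent(b) If $\beta'>\beta$, then $\ln P[\cE]=o(V)$.
\end{lemma}

{\it Proof}. See Appendix A.

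\section{Asymptotic Overlaps}\label{over}

We now take two classes, labelled $1$ and $2$. Kernels are called distinct if they differ on a set of positive measure.

\subsection{Dense Records}

Fix $\ell,\eta,\eta'>0$ and consider the blocks $(i\ell,(i+1)\ell]$, $0\le i<n=\lfloor T/\ell\rfloor$. Call block $i$ \emph{busy} if
\[
\sum_{0<T_r\le i\ell}(h_1+h_2)(i\ell-T_r)>\eta .
\]
Let $\cD$ be the set of \emph{dense} records, those with at least $\eta'n$ busy blocks. These can be classified with exponentially small error.

\begin{lemma}\label{dense}
Dense Records. Assume A1 and A2 for both classes, and that $h_1$ and $h_2$ are distinct on $[0,\ell]$. Then $\int_\cD\min(L_1,L_2)\le e^{-cT}$.
\end{lemma}

{\it Proof}. See Appendix B.

\subsection{Distinct Kernels}

For the remaining records, the evidence comes from individual clusters.

\begin{definition}
The cluster affinity is $A(s)=\int q_1^sq_2^{1-s}\,d\omega$, $0\le s\le1$.
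\end{definition}

Since $q_1,q_2>0$, $A$ is continuous, equals $1$ at both ends, and is smooth on $(0,1)$. For distinct kernels, $e^{-1}\le A(s)<1$ on $(0,1)$.

Put $\beta_{12}=\max(\beta_1,\beta_2)$. Let $\Psi_k^*=\Psi_k$ if $\beta_k=\beta_{12}$, and $\Psi_k^*=0$ otherwise. Define
\begin{equation}\label{gam}
\gamma_{12}=\max\big\{s\Psi_1^*(\theta_1)+(1-s)\Psi_2^*(\theta_2):\ (1-\theta_1)^s(1-\theta_2)^{1-s}=A(s)\big\},
\end{equation}
where $0<s<1$ and $0\le\theta_1,\theta_2<1$.

\begin{theorem}\label{distinct}
Overlap Asymptotics. Assume A1 and A2 for both classes, and that the kernels are distinct. Then the maximum in (\ref{gam}) is attained and positive, and
\[
-\ln O_{12}(T)\sim\gamma_{12}T^{\beta_{12}}.
\]
\end{theorem}

{\it Proof}. See Appendix B.

\subsection{Equal Kernels}

Critical classes with the same kernel have the same clusters, and they are harder to separate. Here we find the order but not the constant.

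\begin{theorem}\label{equal}
Equal Kernels. Let both classes be critical with the same kernel, satisfying A1, and let $\nu_1\ne\nu_2$. Then
\[
cT^{1-2\alpha}\le-\ln O_{12}(T)\le CT^{1-2\alpha}.
\]
\end{theorem}

{\it Proof}. See Appendix B.

\section{Error Rate Asymptotics}\label{main}

Define $\beta_{kj}$ and $\gamma_{kj}$ as above for each pair with distinct kernels. For a pair with equal kernels put $\beta_{kj}=1-2\alpha_k$. Let $\beta^*=\min_{k\ne j}\beta_{kj}$.

\begin{theorem}\label{thmain}
Error Rate Asymptotics for Critical Hawkes Processes. Let all $M\ge2$ classes satisfy A1 and A2.

(a) If the kernels are pairwise distinct, then
\[
P_e(T)=\exp\{-(\gamma^*+o(1))T^{\beta^*}\},\qquad \gamma^*=\min\{\gamma_{kj}:\beta_{kj}=\beta^*\}.
\]

(b) If the classes are critical and the pairs $(\nu_k,h_k)$ are distinct, then $cT^{\beta^*}\le-\ln P_e(T)\le CT^{\beta^*}$.
\end{theorem}

{\it Proof}. See Appendix C.

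\medskip
{\it Remarks}.

(i) For critical classes with distinct kernels, the KL divergences $D(L_k\|L_j)$ grow at least linearly in $T$ (Appendix C). So the KL affinities in the lower bound of \cite{RS1} decay at least exponentially, and that bound misses the order of $\ln P_e(T)$.

(ii) Part (a) includes subcritical classes. In the regime $T\ll(1-\rho)^{-(1-\alpha)/\alpha}$, that is $b=0$, the answer is the same as at criticality. For $b>0$, equation (\ref{ric}) gives the crossover. With $\alpha=1/4$ and $\rho=0.99$, the crossover scale is $T\approx10^6$ in time units for which $a=1$.

(iii) The number of events in a critical cluster has the Borel distribution, whatever the kernel. By H\"older's inequality, dropping the clusters with $|\omega|>n$ changes $A(s)$ by $O(n^{-1/2})$.

\medskip
{\bf Omori Example.} Take two critical classes with distinct kernels $h_k(t)=\alpha_kd_k^{\alpha_k}(d_k+t)^{-1-\alpha_k}$. Then $a_k=\alpha_kd_k^{\alpha_k}$. Write $w_k=\kappa_{\alpha_k}\nu_ka_k^{1/(1-\alpha_k)}$, so that $\Psi_k(\theta)=w_k\theta^{\beta_k}$.

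{\it (a) Matched tails.} Let $\alpha_1=\alpha_2$ and $w_1=w_2=w$. By concavity and the arithmetic--geometric mean inequality, the maximum in (\ref{gam}) has $\theta_1=\theta_2$. Thus
\[
-\ln P_e(T)\sim w\big[(1-e^{-I})\,T\big]^\beta ,
\]
where $I=-\ln\min_sA(s)$ is the Chernoff information between single clusters. By (\ref{void}), this is the exponent of the probability that a window of length $(1-e^{-I})T$ is empty. For $\alpha=1/3$ it grows like $\sqrt T$.

{\it (b) Unequal tail indices.} If $\alpha_1<\alpha_2$, then
\[
-\ln P_e(T)\sim w_1T^{\beta_1}\max_{0<s<1}s\big(1-A(s)^{1/s}\big)^{\beta_1}.
\]
The heavier tail sets the order, and the mean rate of the other class plays no role.

\section{Conclusion}\label{con}

We have found the exact logarithmic asymptotics of the multi-class error rate for critical and nearly critical Hawkes processes with distinct, monotone, power law kernels of index $\alpha<1/2$. The decay is a stretched exponential. Its constant combines the cost of a quiet past with the affinity of single clusters, while dense records contribute only an exponentially small error.

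We have not found the lower order factors in $P_e(T)$, the constant in Theorem \ref{equal}, or a closed form for $\kappa_\alpha$. Multivariate processes and classes learned from data also remain to be treated.

\appendix
\section{Proofs for Section \ref{past}}

\subsection{Laplace Functionals}

Functions here live on $[0,\infty)$, and $\|F\|=\|F\|_1+\|F\|_\infty$. For a scale $\Lam\ge1$ put
\[
h_\Lam(y)=\Lam h(\Lam y),\qquad G_\Lam F=\Lam^{-\alpha}\sum_{n\ge0}h_\Lam^{*n}*F .
\]

\begin{lemma}\label{green}
Under A1, the Fourier transform of $h$ obeys $1-|\hat h(v)|\ge c\min(|v|^\alpha,1)$. Uniformly in $\Lam\ge1$, we have $\|(G_\Lam F)^2\|\le C_0\|F\|^2$. For $B\ge1$, the terms of $G_\Lam F$ with $n>B\Lam^\alpha$ have total $L^2$ norm at most $CB^{1-1/(2\alpha)}\|F\|$.
\end{lemma}

\begin{proof}
The difference of two independent delays has density at least $h(1)h(1+|t|)$. So
\[
1-|\hat h(v)|^2\ge c\int(1-\cos vt)(1+|t|)^{-1-\alpha}dt\ge c\min(|v|^\alpha,1).
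\]
Since $\hat h\in L^2$, this gives $\int|\hat h|^n\le Cn^{-1/\alpha}$ for $n\ge2$. Hence
\[
\|h_\Lam^{*n}\|_\infty+\|h_\Lam^{*n}\|_2^2\le C(n/\Lam^\alpha)^{-1/\alpha}.
\]
For $p=2,\infty$, bound $\|h_\Lam^{*n}*F\|_p$ by $\|F\|_p$ when $n\le\Lam^\alpha$, and by $\|h_\Lam^{*n}\|_p\|F\|_1$ otherwise. The sums converge because $2\alpha<1$.
\end{proof}

For bounded integrable $f\ge0$, write $N(f)=\int_{(-\infty,0]}f(-t)\,dN_t$. Let $\Sigma_x$ be the same sum taken over one cluster rooted at $-x$, and let $u(x)=1-\E e^{-\Sigma_x}$. Conditioning on the first generation gives
\[
u+\varphi(u)=f+\rho\,h*u,\qquad \varphi(u)=-\ln(1-u)-u .
\]
For $\rho<1$ the process is a Poisson cluster process, so
\begin{equation}\label{lap}
-\ln\E e^{-N(f)}=\nu(1-\rho)\int u=\nu\int\big(f-\varphi(u)\big).
\end{equation}

The outer equality also holds for $\rho=1$. Indeed, $u$ increases to its critical value as $\rho\uparrow1$. The left side converges by weak convergence when $f$ is continuous with compact support. It converges for general $f$ because $\E|N(f)-N(f')|\le\nu\|f-f'\|_1$ for all $\rho$.

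The middle expression in (\ref{lap}) is monotone and subadditive in $f$, and these properties pass to $\rho=1$. The right side is linear in $\nu$, so $N$ is infinitely divisible.

Now rescale by
\[
F(y)=\Lam^{2\alpha}f(\Lam y),\quad U(y)=\Lam^\alpha u(\Lam y),\quad \Phi(y)=\Lam^{2\alpha}\varphi(u(\Lam y)).
\]
By Jensen's inequality, $-\ln(1-u)\le\E\Sigma_x\le\sum_nh^{*n}*f$. Also $u^2\le2\varphi(u)\le\ln^2(1-u)$. Therefore
\begin{gather}
\Lam^\alpha(U-\rho h_\Lam*U)+\Phi=F,\qquad U^2\le2\Phi\le(G_\Lam F)^2,\label{scaled}\\
\cC(F):=-\frac{\ln\E e^{-N(f)}}{\nu\Lam^{1-2\alpha}}=\int(F-\Phi).\label{cap}
\end{gather}

\begin{lemma}\label{mom}
Under A1 there is $\delta_0>0$ such that, for $\rho\le1$, $\Lam\ge1$ and $\|F\|\le\delta_0$,
\[
\ln\E e^{\pm N(f)}\le\nu\Lam^{1-2\alpha}\Big(\pm\int F+C\|F\|^2\Big).
\]
\end{lemma}

\begin{proof}
The minus sign follows from (\ref{scaled}), (\ref{cap}) and Lemma \ref{green}.

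For the plus sign let $\rho<1$. Let $w_n(x)$ be $\ln\E e^{\Sigma_x}$ with only the first $n$ generations counted. Then $w_0=0$, the $w_n$ increase, and $w_{n+1}=f+\rho h*(e^{w_n}-1)$. If $w_n\le1$, we iterate this relation using $e^w-1\le w+w^2$ and get
\[
w_{n+1}\le\sum_{i\ge0}h^{*i}*(f+w_n^2).
\]
So $W_n(y)=\Lam^\alpha w_n(\Lam y)$ obeys $\|W_{n+1}^2\|\le C_0(\|F\|+\|W_n^2\|)^2$. Take $\delta_0=\min(1,1/(4C_0))$. By induction, $\|W_n^2\|\le4C_0\|F\|^2\le\|F\|$ and $w_n\le1$ for all $n$.

The limit $w$ is integrable, because $\int w_{n+1}\le\int f+\rho\int w_n+\int w_n^2$. As in (\ref{lap}),
\[
\ln\E e^{N(f)}=\nu\int(f+e^w-1-w)\le\nu\int(f+w^2),
\]
which is the claim. As $\rho\uparrow1$, $N(f)$ converges in law, and Fatou's lemma gives the case $\rho=1$.
\end{proof}

Apply the lemma with $\Lam=t\ge1$ and $f(x)=\delta t^{1-\alpha}h(t+x)$, for a small fixed $\delta$. This gives
\[
\ln\E\exp\{\delta t^{1-\alpha}(\xi(t)-\nu(1-\rho))\}\le Ct^{1-2\alpha}.
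\]
By Markov's inequality,
\begin{equation}\label{tail}
P[\xi(T)>T^\alpha]\le e^{-cT}.
\end{equation}
For $\rho=1$ we similarly get $P[t^\alpha\xi(t)>x]\le e^{C-\delta x}$. Since $\xi(0)\le C\xi(1)$, it follows that
\begin{equation}\label{second}
\E\xi(t)^2\le C(1+t)^{-2\alpha},\qquad t\ge0,\ \rho=1 .
\end{equation}

\subsection{Proof of Theorem \ref{input}}

We prove slightly more. If $\Lam/T\to\infty$ and $(1-\rho)\Lam^\alpha\to b$, then
\begin{equation}\label{gen}
-\Lam^{2\alpha-1}\ln\E\exp\{-\Lam^{1-\alpha}T^{-1}(\theta X_T+\theta'Y_T)\}\to\Psi(\theta+\theta').
\end{equation}
The theorem is the case $\Lam^{1-\alpha}=T$.

The constant part of $\xi$ contributes $\nu b(\theta+\theta')$ to the limit. The rest contributes $\nu\,\cC(F_T)$, where
\[
F_T(y)=\rho\Lam^{1+\alpha}\Big[\theta h(T+\Lam y)+\frac{\theta'}T\int_0^Th(t+\Lam y)\,dt\Big].
\]
By A1, $F_T(y)\le Cy^{-1-\alpha}$ and $F_T(y)\to(\theta+\theta')ay^{-1-\alpha}$. The limit is not integrable, so we split at $y=\delta\le1/4$.

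For any $F$, integrating (\ref{scaled}) gives
\begin{equation}\label{integ}
(J_T*U)(y)+\int_0^y\Phi=\int_0^yF,\qquad J_T(y)=\Lam^\alpha\Big(1-\rho+\rho\int_{\Lam y}^\infty h\Big).
\end{equation}
Here $J_T(y)\le C(1+y^{-\alpha})$ and $J_T(y)\to b+(a/\alpha)y^{-\alpha}$.

\medskip
{\it Step 1: the recent past.} Take $F=F_T1_{y\le\delta}$ and put $m(r)=\int_0^rU$. Integrate $y$ against the differential of (\ref{integ}) and drop the boundary term, which has the favourable sign. For $r\le1$ this gives
\[
\int_0^ry\Phi\,dy\le\int_0^ryF\,dy+\int_0^rJ_T*U\le C\min(r,\delta)^{1-\alpha}+Cr^{1-\alpha}m(r).
\]
By Cauchy--Schwarz and $U^2\le2\Phi$, the square $(m(r)-m(r/2))^2$ obeys the same bound. Take square roots and sum over $r=2^{-i}r_0$, $i\ge0$, where $r_0=\sqrt\delta$. We get
\[
m(r_0)\le C\delta^{(1-\alpha)/2}\ln(1/\delta)+C\sqrt{r_0^{1-\alpha}m(r_0)} .
\]
As $m(r_0)$ is finite, $m(r_0)\le C\delta^{(1-\alpha)/2}\ln(1/\delta)$.

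For $y\ge\delta$, (\ref{cap}) and (\ref{integ}) give $\cC(F)\le(J_T*U)(y)$. Averaging over $r_0/2\le y\le r_0$,
\begin{equation}\label{near}
\cC(F_T1_{y\le\delta})\le Cr_0^{-\alpha}m(r_0)\le C\delta^{1/2-\alpha}\ln(1/\delta).
\end{equation}

{\it Step 2: the remote past.} Take $F=F_T1_{y>\delta}$. Then $\|F\|$ is bounded and $F$ converges in $L^1$. Constants in this step may depend on $\delta$. By (\ref{scaled}) and Lemma \ref{green}, $U$ and $\Phi$ are bounded in $L^2\cap L^\infty$. So $u\le C\Lam^{-\alpha}$, and $\Phi=(1+o(1))U^2/2$ uniformly.

We show that $U$ has uniformly small tails in frequency and in space. The Fourier transform of (\ref{scaled}) gives
\[
|\hat U(v)|\le C|\hat F(v)-\hat\Phi(v)|/\min(|v|^\alpha,\Lam^\alpha).
\]
Hence $\limsup_T\int_{|v|>B}|\hat U|^2\le CB^{-2\alpha}$.

For the spatial tail use $U\le G_\Lam F$. The terms with $n>B\Lam^\alpha$ are small in $L^2$ for large $B$, by Lemma \ref{green}. The other terms have sum at most $CB$. For those $n$, the density $h_\Lam^{*n}$ gives $(z,\infty)$ mass at most
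\[
n\int\min(t/(\Lam z),1)h(t)\,dt\le CBz^{-\alpha}.
\]
So the $L^2$ norm of their sum on $(2z,\infty)$ tends to zero as $z\to\infty$, uniformly in $T$.

By the Kolmogorov--Riesz criterion in its Fourier form \cite{Pego}, every sequence $T\to\infty$ has a subsequence along which $U$ converges in $L^2$. The limit is bounded. It satisfies (\ref{integ}) with the limiting $J$ and $F$, and with $\Phi=U^2/2$. Convolving with $y^{\alpha-1}$ and differentiating gives (\ref{ric}), with $\theta+\theta'$ in place of $\theta$. The singular Gronwall inequality shows that (\ref{ric}) has at most one bounded solution. So $\cC(F_T1_{y>\delta})$ converges to the bracket in (\ref{psi}).

\medskip
{\it Step 3: conclusion.} Monotonicity and subadditivity give
\[
0\le\cC(F_T)-\cC(F_T1_{y>\delta})\le\cC(F_T1_{y\le\delta}).
\]
Let $T\to\infty$ and then $\delta\to0$. By (\ref{near}), the limit in (\ref{psi}) exists and is finite, and (\ref{gen}) holds.

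The function $\Psi$ is a pointwise limit of Laplace exponents of nonnegative infinitely divisible variables. It is therefore a Bernstein function \cite[Chapter 3]{SSV}: it is smooth and $\Psi'$ is completely monotone. The bracket in (\ref{psi}) lies between $\theta a\delta^{-\alpha}/\alpha-C(\delta)\theta^2$ and $\theta a\delta^{-\alpha}/\alpha$. The lower bound gives $\Psi'(0+)=\infty$, and hence $\Psi'>0$. The upper bound, with (\ref{near}), which is uniform for $\theta\le1$, gives $\Psi(0+)=0$.

If $b=0$, substitute $U(y)=a\,l^{-\alpha}\tilde U(y/l)$ with $l^{1-\alpha}=\theta/a$. This reduces (\ref{ric}) to the case $a=\theta=1$ and multiplies the limit in (\ref{psi}) by $a^2l^{1-2\alpha}$, which is (\ref{kappa}). \hfill$\square$

\subsection{Proof of Lemma \ref{flat}}

(a) Let $\tilde P$ have density proportional to $e^{-\theta(X_T+Y_T)/2}$. By Theorem \ref{input}, for $|t|<\theta/2$,
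\[
V^{-1}\ln\tilde\E e^{tX_T}\to\Psi(\theta)-\Psi(\theta-t),
\]
and the same holds for $Y_T$. The limit has derivative $y$ at $t=0$. So Markov's inequality gives $\tilde P[\cE]\to1$. The claim follows from
\[
P[\cE]\ge\E e^{-\theta(X_T+Y_T)/2}\cdot e^{\theta(y-\eps)V}\tilde P[\cE].
\]

(b) Fix $0<\delta<\min(\alpha,\beta)$ and take $\Lam^{1-\alpha}=T^{1-\delta}$. Then (\ref{gen}) holds with $b=0$. So the Laplace exponent of the infinitely divisible vector $T^{-\delta}(X_T,Y_T)$, divided by $\Lam^{1-2\alpha}$, tends to a multiple of $(\theta+\theta')^\beta$. This is the exponent of a stable L\'evy measure on the diagonal.

The increment of a Laplace exponent from $(\theta,\theta')$ to $(\theta+1,\theta'+1)$ is the Laplace transform of a finite measure. Away from the origin, that measure is the L\'evy measure weighted by $1-e^{-x_1-x_2}$. By the continuity theorem, the L\'evy measure of our vector gives the open square $(1,1+\eps/(4y))^2$ a mass that tends to infinity.

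So the vector is the sum of a Poisson$(1)$ number of jumps in this square and an independent nonnegative remainder. With probability $e^{-1}/n!=e^{-o(V)}$ there are exactly $n=\lceil yVT^{-\delta}\rceil$ such jumps. They then add between $yV$ and $(y+\eps/2)V$ to each of $X_T$ and $Y_T$. The remainder adds at most $\eps V/2$ to $Y_T$ with probability at least $P[Y_T\le\eps V/2]$. By (a) this is at least $e^{-CT^\beta}$. \hfill$\square$

\section{Proofs for Section \ref{over}}

\subsection{Proof of Lemma \ref{dense}}

{\it Step 1: one block.} Consider two Hawkes processes on $(0,\ell]$ with kernels $\rho_kh_k$ and deterministic nonincreasing inputs $\zeta_k$. Suppose that $\zeta_k(0)\le C_1\zeta_k(\ell)$ and that $m=\max_k\zeta_k(0)\ge\eta/4$. We claim that their Bhattacharyya affinity $R$ is at most $1-c$, uniformly in such inputs.

We may assume $m=\zeta_1(0)$, and we work under the first law. Let $\lambda_1,\lambda_2$ be the two intensities evaluated on the same record. Then
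\[
Z=\int_0^\ell(\lambda_1-\lambda_2)=\int_0^\ell(\zeta_1-\zeta_2)+\sum_rg(T_r),\qquad g(t)=\int_0^{\ell-t}(\rho_1h_1-\rho_2h_2).
\]
We have $|g|\le1$. Since $\rho_k\to1$, we also have $|g|\ge c$ on a fixed interval $I\subset(0,\ell)$.

The childless immigrants form a Poisson process of rate at least $m/(eC_1)$, independent of all other events. So with $v=\sqrt{\eta/(4m)}\le1$,
\[
|\E e^{ivZ}|\le\exp\Big\{-\frac m{eC_1}\int_I(1-\cos vg)\Big\}\le1-c_1 .
\]
As $1-\cos x\le\min(2,x^2/2)$, this gives $P[v^2Z^2\ge c_1]\ge c_1/4$.

Next, $\E N_\ell\le\ell m+\E N_\ell\int_0^\ell h_1$, and $\int_0^\ell h_1<1$. Hence $\E\int_0^\ell(\lambda_1+\lambda_2)\le Cm$. By Markov's inequality and Cauchy--Schwarz, there is an event $\cE$ of probability at least $c_1/8$ on which
\[
H=\int_0^\ell(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2\ge\frac{Z^2}{2\int_0^\ell(\lambda_1+\lambda_2)}\ge c_2 .
\]

Let $p_1,p_2$ be the two Janossy densities on the block. Then $\sqrt{p_1p_2}\,e^{H/2}$ is the Janossy density for the intensity $\sqrt{\lambda_1\lambda_2}$, so its integral is at most one. Using Cauchy--Schwarz once more,
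\[
1-R\ge(e^{c_2/2}-1)\int_\cE\sqrt{p_1p_2}\ge(e^{c_2/2}-1)\big(c_1/8-\sqrt{2(1-R)}\big).
\]
This keeps $R$ away from one and proves the claim.

\medskip
{\it Step 2: deterministic inputs.} Let $\xi_1,\xi_2$ be nonincreasing with $\xi_k(t)\le C_1\xi_k(t+\ell)$. Enlarge $C_1$ so that the $h_k$ satisfy the same inequality. Given the earlier events, block $i$ is then a Hawkes process with input
\begin{equation}\label{zeta}
\zeta_k(t)=\xi_k(i\ell+t)+\rho_k\sum_{0<T_r\le i\ell}h_k(i\ell+t-T_r).
\end{equation}
Whether the block is busy is decided by the earlier events. If it is busy, Step 1 applies. Otherwise its affinity is at most one.

Let $n_b$ be the number of busy blocks. Integrating out the blocks from last to first gives $\int(L_1^{\xi_1}L_2^{\xi_2})^{1/2}(1-c)^{-n_b}\le1$. Hence
\begin{equation}\label{det}
\int_\cD(L_1^{\xi_1}L_2^{\xi_2})^{1/2}\le e^{-cT}.
\end{equation}

{\it Step 3: random inputs.} Fix a class and drop its subscript. By A1,
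\begin{equation}\label{harn}
\xi(t)\le C\Big(\frac{1+t'}{1+t}\Big)^{1+\alpha}\xi(t'),\qquad t\le t' .
\end{equation}
By (\ref{tail}), outside an event of probability $e^{-cT}$ we have $\xi(T)\le T^\alpha$. Then $\xi(0)+Y_T\le CT^{1+2\alpha}$.

Put $\delta=T^{-1/2-\alpha}$ and $t_i=(1+\delta)^i-1$. On $[t_i,t_{i+1})$ let $\xi^+$ be the least multiple of $1/T$ that exceeds $\xi(t_i)$. There are at most $\exp(C\delta^{-1}\ln^2T)=e^{o(T)}$ possible functions $\xi^+$ on $[0,T]$. By (\ref{harn}), they all meet the conditions of Step 2 with a fixed $C_1$.

Since $t_{i+1}-t_i=(1+\delta)(t_i-t_{i-1})$ and $\xi$ is nonincreasing,
\[
\int_0^T(\xi^+-\xi)\le1+\delta\xi(0)+\delta Y_T\le CT^{1/2+\alpha}=o(T).
\]
As $\xi\le\xi^+$, it follows that $L^\xi\le e^{o(T)}L^{\xi^+}$. Thus $L$ is at most $e^{o(T)}\sum_{\xi^+}L^{\xi^+}$ plus a function with integral at most $e^{-cT}$.

Do this for both classes. Then use $\min(\sum_ix_i,\sum_jy_j)\le\sum_{i,j}\sqrt{x_iy_j}$ and (\ref{det}). \hfill$\square$

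\subsection{Proof of Theorem \ref{distinct}}

Assume $\beta_1\ge\beta_2$ and put $V=T^{\beta_1}$. For $0<s<1$ and real $\tau$ define
\[
\sigma=\ln\frac{q_1}{q_2}+\tau,\qquad s_1=s-1,\qquad s_2=s,\qquad z_k=\int q_ke^{s_k\sigma}=A(s)e^{s_k\tau}.
\]
With $\theta_k=1-z_k$, the constraint set in (\ref{gam}) is parametrized by $0<s<1$ and
\[
\frac{\ln A(s)}{1-s}\le\tau\le-\frac{\ln A(s)}s .
\]
Both $\theta_k$ are positive in the interior of this interval.

As $s\to0$ we have $\theta_2\le1-A(s)^{1/(1-s)}\to0$, so the objective tends to zero uniformly. The same holds as $s\to1$. The maximum is therefore positive and attained.

\medskip
\noindent{\bf Upper bound on the overlap.} Fix $(s,\tau)$ with $\theta_1,\theta_2>0$, and fix $\eps<\min_k\theta_k/6$.

{\it Step 1: scores.} Let $\bar\sigma(\omega)$ be $\sigma$ evaluated on the events of $\omega$ in $(0,r]$ and then clipped to $[-K,K]$. Clusters are finite, and $q_k^\rho\to q_k$ in $L^1$ as $\rho\to1$. So we can choose $K$, and then $r$, such that
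\[
\int q_k^{\rho_k}e^{s_k\bar\sigma}\le1-\theta_k+\eps,\qquad k=1,2 .
\]
Take $r$ large enough that Lemma \ref{dense} applies with $\ell=r/\eps$. Choose $\eta<h_1(\ell)$ with $2\eta\ell(1+e^K)\le\eps$, and put $\eta'=\eps(1-e^{-\eta\ell})/2$.

Suppose block $i$ has its first event at a time $t$ within its first $\ell-r$ units. Its score $\sigma_i$ is then $\bar\sigma$ of the events in $(t,t+r]$, measured from $t$. Otherwise $\sigma_i=0$. Let $S$ be the sum of $\sigma_i$ over the blocks $i\ge\eps n$ that are not busy, and let $n'$ be their number. The statistic $S$ depends only on the record.

\medskip
{\it Step 2: one block.} Work under class $k$ and condition on all events before the block, including the unobserved ones. The block has the input $\zeta_k$ of (\ref{zeta}). Let $p=\int_0^\ell\zeta_k\ge\ell\xi_k(T)$. By monotonicity, $\int_0^{\ell-r}\zeta_k\ge(1-\eps)p$.

On the event $\cG=\{\xi_k(\eps n\ell)\le\eta\}$, every block counted in $S$ has $p\le2\eta\ell$. Distinguish whether the block has no immigrant, one, or several. The conditional mean of $e^{s_k\sigma_i}$ is then at most
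\[
1-e^{-p}(1-\eps)p(\theta_k-\eps)+e^Kp^2\le1-(\theta_k-3\eps)p\le e^{-(\theta_k-3\eps)\ell\xi_k(T)} .
\]

{\it Step 3: all blocks.} Conditioning successively, we find that on $\cG$ the variable
\[
\exp\{s_kS+(\theta_k-3\eps)\ell n'\xi_k(T)\}
\]
has mean at most one given the unobserved past. Outside $\cD$ we have $\ell n'\ge(1-3\eps)T$. So by Theorem \ref{input}, with $\psi_k=\Psi_k^*(\theta_k-6\eps)$,
\begin{equation}\label{score}
\E_k[1_{\cG\setminus\cD}\,e^{s_kS}]\le\E_ke^{-(\theta_k-6\eps)X_T}\le e^{-(\psi_k-o(1))V}.
\end{equation}

Now suppose $\cG$ fails. Each of the first $\lfloor\eps n\rfloor$ blocks then receives an immigrant from $\xi_k$ with probability at least $1-e^{-\eta\ell}$, independently given $\xi_k$. A nonempty block makes the next one busy, because $\eta<h_1(\ell)$. The binomial tail bound gives $P_k[\cG^c\setminus\cD]\le e^{-cT}$.

Outside $\cD$, decide for class $1$ when $S>(\psi_1-\psi_2)V$. By (\ref{score}) and Markov's inequality, each of the two error probabilities is at most
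\[
e^{-(s\psi_1+(1-s)\psi_2-o(1))V}+e^{-cT}.
\]
Their sum bounds $\int_{\cD^c}\min(L_1,L_2)$, and Lemma \ref{dense} bounds the integral over $\cD$. Let $\eps\to0$ and optimize over $(s,\tau)$. This gives $\limsup V^{-1}\ln O_{12}\le-\gamma_{12}$.

\medskip
\noindent{\bf Lower bound on the overlap.} Now let $(s,\tau)$ be a maximizer and put $\psi_k=\Psi_k^*(\theta_k)$. Let $q_*=q_1^sq_2^{1-s}/A(s)$. Then $\sigma$ is integrable under $q_*$, and
\[
q_k/q_*=z_ke^{-s_k\sigma},\qquad \int\sigma q_*=A'(s)/A(s)+\tau=\partial_s\ln z_k .
\]

{\it Step 1: optimality conditions.} We find $x,y_1,y_2>0$ with
\begin{equation}\label{kkt}
y_1z_1=y_2z_2=x,\qquad x\int\sigma q_*=\psi_1-\psi_2 .
\end{equation}
If $\beta_1=\beta_2$, both $\theta_k$ are positive, because $\Psi_k'(0+)=\infty$. Put $y_k=\Psi_k'(\theta_k)$. The two equations then say that the derivatives of the objective in $\tau$ and in $s$ vanish.

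If $\beta_1>\beta_2$, then $\theta_2=0$ and $s$ maximizes $s\Psi_1(1-A(s)^{1/s})$. Put $y_1=\Psi_1'(\theta_1)$ and $y_2=x=y_1z_1$. The derivative in $s$ again gives (\ref{kkt}).

In both cases Lemma \ref{flat} shows that, for small $\eps$, the event $\cE_k$ defined there with $y=y_k$ satisfies
\begin{equation}\label{pe}
P_k[\cE_k]\ge e^{-(\psi_k-\theta_ky_k+C\eps)V}.
\end{equation}

{\it Step 2: a common reference law.} Reveal the immigrant times $t_i\in(0,T]$ and their complete clusters $\omega_i$. The record is the same function of these data in both classes. So revealing them can only decrease the overlap.

Given $\xi_k$, the revealed data form a Poisson process with mean measure $\xi_k(t)q_k^{\rho_k}(\omega)\,dt\,d\omega$. Let $Q$ be the Poisson law with mean measure
\[
\frac{xV}T\,q_*(\omega)1_{|\omega|\le n_0}\,dt\,d\omega .
\]
Choose $n_0$ so that $\int_{|\omega|>n_0}(1+|\sigma|)q_*\le\eps$. By the law of large numbers and (\ref{kkt}), there is an event of $Q$-probability at least $1/2$ on which there are at most $2xV$ clusters and
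\[
\Big|\sum_i\sigma(\omega_i)-(\psi_1-\psi_2)V\Big|\le C\eps V .
\]

{\it Step 3: comparison.} Given $\xi_k$, the ratio of the class $k$ Janossy density to that of $Q$ is at least
\[
e^{(1-\eps)xV-Y_T}\prod_i\frac{T\xi_k(t_i)\,q_k^{\rho_k}(\omega_i)}{xV\,q_*(\omega_i)} .
\]
On $\cE_k$ we have $T\xi_k(t_i)\ge X_T\ge(y_k-\eps)V$. Also $q_k^{\rho_k}/q_k\to1$ uniformly on $|\omega|\le n_0$. So by (\ref{kkt}) each factor is at least $(1-C\eps)e^{-s_k\sigma(\omega_i)}$. On the event of Step 2, the ratio is therefore at least
\[
\exp\{-(y_k-x+s_k(\psi_1-\psi_2)+C\eps)V\}.
\]

Average over $\xi_k$ using (\ref{pe}), and note that $y_k-x=\theta_ky_k$. For both values of $k$,
\[
\psi_k+s_k(\psi_1-\psi_2)=s\psi_1+(1-s)\psi_2=\gamma_{12}.
\]
So both unconditional densities are at least $e^{-(\gamma_{12}+C\eps)V}$ times that of $Q$ on this event. Hence $O_{12}\ge\frac12e^{-(\gamma_{12}+C\eps)V}$. Letting $\eps\to0$ completes the proof. \hfill$\square$

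\subsection{Proof of Theorem \ref{equal}}

Assume $\nu_1<\nu_2$. Use stationarity and Lemma \ref{mom}, with $\Lam=T$ and $F=\delta1_{[0,1]}$, to get
\[
\ln\E_k\exp\{\pm\delta T^{-2\alpha}(N_T-\nu_kT)\}\le C\delta^2T^{1-2\alpha}.
\]
Take $\delta$ small. The test that compares $N_T$ with $(\nu_1+\nu_2)T/2$ then has both errors at most $e^{-cT^{1-2\alpha}}$. This gives the first inequality.

By (\ref{lap}), class $2$ is the superposition of class $1$ and an independent critical process of rate $\nu_2-\nu_1$. So we may couple the inputs as $\xi$ and $\xi+\xi'$. Let $\lambda$ be the stationary intensity of class $1$, which is independent of $\xi'$. By convexity of the KL divergence,
\begin{align*}
D(L_1\|L_2)\le\E D(L^\xi\|L^{\xi+\xi'})&=\E\int_0^T\big[\xi'-\lambda\ln(1+\xi'/\lambda)\big]dt\\
&\le\tfrac12\E[1/\lambda(0)]\int_0^T\E\xi'(t)^2dt .
\end{align*}
The last integral is at most $CT^{1-2\alpha}$, by (\ref{second}).

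Next, $\lambda(0)\ge h(B)$, where $B$ is the time since the last event. By (\ref{void}), $B$ has all moments. So $\E[1/\lambda(0)]<\infty$. The Bretagnolle--Huber inequality $O_{12}\ge\frac12e^{-D(L_1\|L_2)}$ \cite[Lemma 2.6]{Tsybakov} gives the second inequality. \hfill$\square$

\section{Proofs for Section \ref{main}}

{\it Proof of Theorem \ref{thmain}.} By (\ref{pair}),
\[
-\ln P_e(T)=\min_{k\ne j}\{-\ln O_{kj}(T)\}+O(1).
\]
Part (a) now follows from Theorem \ref{distinct}, and part (b) from Theorems \ref{distinct} and \ref{equal}. \hfill$\square$

\medskip
\noindent{\it Proof of Remark (i).} Take $\ell$ as in Lemma \ref{dense} and let $p=P_1[N_\ell>0]>0$. By stationarity, the fraction of nonempty blocks has mean $p$. So it is at least $p/2$ with probability at least $p/2$. With $\eta<h_1(\ell)$ and $\eta'=p/4$, this gives $P_1[\cD]\ge p/2$.

By Lemma \ref{dense}, the set $\cD\cap\{L_1>L_2\}$ has probability at least $p/2-e^{-cT}$ under class $1$, and at most $e^{-cT}$ under class $2$. The data processing inequality then gives
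\[
D(L_1\|L_2)\ge(p/2-e^{-cT})\,cT-\ln2 . \tag*{$\square$}
\]

\end{document}
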